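\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\mathrm{Tr}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Entropy Photon-Number Inequality with a dimension-free remainder for a vacuum or thermal port}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the Entropy Photon-Number Inequality (EPnI) by a remainder term when one port of the beam-splitter carries the vacuum or a thermal state and the other ports carry arbitrary independent mixed states of finite entropy. The remainder is the R\'enyi divergence, of any order $s\in[1/2,1)$, from each input to the nearest displaced thermal state of the same entropy. Its coefficient is explicit and independent of the number of modes. The power of the divergence and the order $1-s$ of the coefficient are optimal. The proof also extends the EPnI itself from inputs of finite energy to all inputs of finite entropy.
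\end{abstract}

\section{Introduction}

Guha, Erkmen and Shapiro \cite{guha} proposed the Entropy Photon-Number Inequality (EPnI) as the bosonic counterpart of the entropy power inequality of Shannon, Stam and Blachman \cite{shannon,stam,blachman}. Its best known application, the capacity region of the pure-loss broadcast channel \cite{broadcast}, uses the case where one input is the vacuum.

For a state $\rho$ of $n$ modes with von Neumann entropy $S(\rho)$, put
\[
N(\rho)=g^{-1}[S(\rho)/n],\qquad g(x)=(x+1)\log(x+1)-x\log x .
\]
Logarithms are natural. If a beam-splitter acts mode by mode on $\rho_A\otimes\rho_B$ with output $c=\sqrt\eta\,a+\sqrt{1-\eta}\,b$, the EPnI reads
\begin{equation}\label{epni}
N(\rho_C)\ge\eta N(\rho_A)+(1-\eta)N(\rho_B).
\end{equation}

Das, Sharma and Muthukrishnan \cite{das} treated $n=1$ with $\rho_B$ the vacuum and certain number-diagonal $\rho_A$. De Palma, Trevisan and Giovannetti \cite{dtg1,dtg2} settled $n=1$ for thermal $\rho_B$ and arbitrary $\rho_A$. For general $n$, the weaker quantum entropy power inequality is due to \cite{ks,dmg}, and some ranges of thermal $\rho_B$ are covered in \cite{depalma,bm}. In 2026, OpenAI \cite{openai} proved \eqref{epni} for all $n$ and all inputs of finite energy. That theorem does not identify the states that give equality, or those that come close to it.

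In this paper, we answer both questions for mixed inputs when one port is the vacuum or thermal. Let $\tau_r$ be the $n$-mode thermal state with $r$ photons per mode, so that $\tau_0$ is the vacuum. Let $\tau_{r,\alpha}$ be its displacement by $\alpha\in\mathbb C^n$. For $r>0$ and $0<s<1$, define
\[
h(r)=g'(r)=\log\Big(1+\frac1r\Big),\qquad
\Delta_s(\rho,r)=\inf_{\alpha}\ \frac1{s-1}\log\tr\rho^s\tau_{r,\alpha}^{1-s}.
\]
Thus $\Delta_s$ is the Petz--R\'enyi divergence to the nearest displacement of $\tau_r$. It is nonnegative and nondecreasing in $s$. We allow $K\ge1$ inputs $\rho_1,\dots,\rho_K$ in place of $\rho_A$, and label the port $B$ by $0$. The output is
\[
c=\sum_{i=0}^K\sqrt{\eta_i}\,a_i,\qquad \eta_0\ge0,\quad\eta_1,\dots,\eta_K>0,\quad\sum_{i=0}^K\eta_i=1 .
\]

\begin{theorem}\label{main}
Let $\rho_B=\tau_{N_0}$ with $N_0\ge0$, let $\rho_1,\dots,\rho_K$ be $n$-mode states of finite entropy, and let the joint input be their product. Put $N_i=N(\rho_i)$ and $\bar N=\sum_{i=0}^K\eta_iN_i$, and suppose that $\bar N>0$. Then for every $s\in[1/2,1)$,
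\begin{equation}\label{maineq}
n[N(\rho_C)-\bar N]\ \ge\ \frac{S(\rho_C)-ng(\bar N)}{h(\bar N)}\ \ge\
\frac{1-s}{1200}\,\frac{\eta_0(1+N_0)}{1+\bar N}\sum_{i=1}^K\frac{\eta_i\,\Delta_s(\rho_i,N_i)}{h(N_i)[1+h(N_i)]^3},
\end{equation}
where a term with $N_i=0$ is read as zero. If $\eta_0>0$ and $N_1,\dots,N_K>0$, then $N(\rho_C)=\bar N$ if and only if each $\rho_i$ is a displacement of $\tau_{N_i}$.
\end{theorem}

For $\eta_0=0$ and $K=2$ this is \eqref{epni} with no assumption on the energy. In the setting of \cite{das}, where $K=1$ and $\rho_B$ is the vacuum, the bound $(1+N)h(N)\le1+h(N)$ gives
\begin{equation}\label{vac}
N(\rho_C)\ \ge\ \eta N+\frac{\eta(1-\eta)(1-s)}{1200\,[1+h(N)]^4}\,\frac{\Delta_s(\rho_A,N)}{n},\qquad 0<N=N(\rho_A)<\infty .
\end{equation}
To see what this says, take $s=1/2$ and $0<\eta<1$. Write $\delta=n[N(\rho_C)-\eta N]$ and $C=2400[1+h(N)]^4/[\eta(1-\eta)]$. Then there is an $\alpha$ with
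\[
\big(\tr\rho_A^{1/2}\tau_{N,\alpha}^{1/2}\big)^2\ge e^{-C\delta},
\qquad\text{and hence}\qquad
\|\rho_A-\tau_{N,\alpha}\|_1^2\le4C\delta
\]
by the Fuchs--van de Graaf inequality. The first bound remains informative when $\delta$ is large.

We follow the variational scheme of \cite{openai}, which was also used in \cite{ga}. One minimizes a penalized deficit, obtains four comparisons of weighted norms at the minimizer, interpolates between them, and uses stationarity under thermal relaxation. The interpolation theorem of \cite{openai} requires two pairs of weights to have equal logarithmic means, and a remainder term destroys this relation. Our first new ingredient is an interpolation formula for four unrelated weights, with estimates on its derivatives (Section \ref{secmean}). The second is a functional that dominates $\Delta_s$ and can be carried through the scheme (Section \ref{secmix}). For the classical Gaussian logarithmic Sobolev inequality, dimension-free stability was proved in \cite{deffl}. The role of Gaussian mixtures in stability questions was brought out in \cite{cfp,els}.

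\section{The beam-splitter and thermal relaxation}

Let $\hat N$ be the total number operator and $E(\rho)=\tr\rho\hat N$. All states have finite energy until Section \ref{secgen}. We use the standard facts that $S(\rho)\le ng[E(\rho)/n]$, that each set $\{E\le E_0\}$ is compact in trace norm, and that $S$ is continuous on it (see \cite{winter} or \cite[Section 2]{openai}). The relative entropy to a thermal state is
\begin{equation}\label{relent}
D(\rho\|\tau_r)=h(r)[E(\rho)-nr]+ng(r)-S(\rho).
\end{equation}

Let $\mathcal E_{\lambda,r}$ be the channel that mixes its input with $\tau_r$ at transmissivity $\lambda$. The channels $\mathcal T^r_t=\mathcal E_{e^{-t},r}$ form a semigroup, with Lindblad operators $\sqrt{r+1}\,a$ and $\sqrt r\,a^\dagger$ for each mode. They satisfy $E(\mathcal T_t^r\rho)-nr=e^{-t}[E(\rho)-nr]$.

Fix $r_0\ge0$ and $r_1,\dots,r_K>0$. Take $\rho_0=\rho_B=\tau_{r_0}$ and put $r_C=\sum_{i=0}^K\eta_ir_i$. Comparing characteristic functions shows that if each $\rho_i$ evolves under $\mathcal T_t^{r_i}$, then $\rho_C$ evolves under $\mathcal T_t^{r_C}$. Note that $\rho_0$ does not change.

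For each mode, whose index we suppress, define the trace-class operator
\[
d_r(\rho)=(r+1)a\rho-r\rho a=a\rho+r[a,\rho].
\]
It vanishes for all modes if and only if $\rho=\tau_r$. Indeed, in the number basis these equations force $\langle\mathbf m|\rho|\mathbf m'\rangle=0$ unless $\mathbf m\le\mathbf m'$ in each coordinate. As $\rho$ is Hermitian it is then diagonal, and the equations make the diagonal geometric.

Let $\Phi_i$ be the channel from port $i$ to $C$ with the other inputs held fixed. The definition of $c$ and covariance under displacements give
\begin{equation}\label{cov}
c\rho_C=\sum_{i=0}^K\sqrt{\eta_i}\,\Phi_i(a\rho_i),\qquad \Phi_i([a,\rho_i])=\sqrt{\eta_i}\,[c,\rho_C].
\end{equation}
Since $d_{r_0}(\rho_0)=0$, we get
\begin{equation}\label{defect}
d_{r_C}(\rho_C)=\sum_{i=1}^K\sqrt{\eta_i}\,\Phi_i[d_{r_i}(\rho_i)].
\end{equation}

From now on, matrix elements are taken in an eigenbasis of the state in question, whose eigenvalues are $p_k$. For trace-class $X$ and $0<u<1$, let
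\begin{equation}\label{norm}
\|X\|_{\rho,u}^2=\sum_{k,l}\frac{|X_{kl}|^2}{(1-u)p_l+up_k}
=\sup_Z\big\{2\,\mathrm{Re}\,\tr Z^\dagger X-(1-u)\tr\rho Z^\dagger Z-u\,\tr\rho ZZ^\dagger\big\},
\end{equation}
where $Z$ is bounded and $0/0=0$. The second expression is lower semicontinuous in $(\rho,X)$. By the Kadison--Schwarz inequality, it does not increase when a channel is applied to both $\rho$ and $X$. With the logarithmic mean $L(p,q)=(p-q)/(\log p-\log q)$, define
\begin{equation}\label{fisher}
I_r(\rho)=\sum_{\rm modes}\int_0^1\frac{\|d_r(\rho)\|^2_{\rho,u}}{r+u}\,du
=\sum_{\rm modes}\sum_{k,l}\frac{|d_r(\rho)_{kl}|^2}{L((r+1)p_l,\,rp_k)} .
\end{equation}
This is the entropy production of the semigroup (compare \cite{cm}). We check that finite energy is enough for this interpretation.

\begin{lemma}\label{flow}
Let $r>0$.

(i) As $t\downarrow0$, $\ t^{-1}[D(\rho\|\tau_r)-D(\mathcal T^r_t\rho\|\tau_r)]\to I_r(\rho)\in[0,\infty]$.

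(ii) If $\eta_0>0$ and $r_0>0$, then $I_r(\rho_C)<\infty$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $S_\delta(\rho)=\tr[\delta\log\delta-(\rho+\delta)\log(\rho+\delta)]$. If $\rho$ has finite support in the number basis, differentiation gives
\[
S_\delta(\mathcal T_t^r\rho)-S_\delta(\rho)=\int_0^tJ_\delta(\mathcal T_v^r\rho)\,dv,\qquad
J_\delta(\rho)=\sum_{\rm modes}\sum_{k,l}|a_{kl}|^2[(r+1)p_l-rp_k]\log\frac{p_l+\delta}{p_k+\delta}.
\]
Now $J_\delta$ is a linear combination of terms $\tr A^\dagger(AZ-ZA)$, with $Z=\log(1+\rho/\delta)$ and $A=a\rho^{1/2}$ or $a^\dagger\rho^{1/2}$. When states converge in trace norm and their energies converge, $Z$ converges in operator norm. The operators $A$ converge weakly and their norms converge, so they converge in Hilbert--Schmidt norm. Since also $|J_\delta|\le C_\delta(E+n)$, the identity extends by truncation to all states of finite energy.

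Let $\delta\downarrow0$, so that $S_\delta\uparrow S$. The terms of $J_\delta$ with $p_l<p_k<e^{h(r)}p_l$ are dominated by the summable quantities $h(r)(r+1)|a_{kl}|^2p_l$. All other terms are nonnegative and increase. We may therefore pass to the limit. Using \eqref{relent} and $\sum|a_{kl}|^2[(r+1)p_l-rp_k]=E(\rho)-nr$, we obtain
\[
D(\rho\|\tau_r)-D(\mathcal T_t^r\rho\|\tau_r)=\int_0^tI_r(\mathcal T_v^r\rho)\,dv .
\]
By \eqref{defect}, $d_r(\mathcal T_v^r\rho)=e^{-v/2}\mathcal T_v^r[d_r(\rho)]$. Monotonicity of \eqref{norm} gives $I_r(\mathcal T_v^r\rho)\le I_r(\rho)$. Lower semicontinuity and Fatou's lemma then give $I_r(\mathcal T_v^r\rho)\to I_r(\rho)$ as $v\downarrow0$. This proves (i).

For (ii), write $d_r(\rho)=[(1-u)a\rho+u\rho a]+(r+u)[a,\rho]$. The first bracket has squared norm $\tr\rho a^\dagger a+u$. Applied to $d_{r_0}(\rho_0)=0$, this gives $\|[a,\rho_0]\|^2_{\rho_0,u}=1/(r_0+u)$. Hence $\|[c,\rho_C]\|_{\rho_C,u}^2\le1/(\eta_0r_0)$ by \eqref{cov}, and $\|d_r(\rho_C)\|_{\rho_C,u}$ is bounded in $u$.
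\end{proof}

\section{A mean of four weights}\label{secmean}

For $x=(x_1,x_2,x_3,x_4)\in(0,\infty)^4$, let $\pi_x(z)=\prod_{j=1}^4(x_j+z)^{-1}$ and define
\begin{align}
M(x)&=\int_0^\infty z\,\pi_x(z)\,dz\Big/\int_0^\infty\pi_x(z)\,dz,\nonumber\\
F(x)&=\min_{t\in\mathbb R}\big[(x_1+x_3)(1-t)^2+(x_2+x_4)t^2+M(x)(1-2t)^2\big].\label{defF}
\end{align}
On the surface $L(x_1,x_2)=L(x_3,x_4)$, $M$ equals the auxiliary weight of \cite[Section 3]{openai}, and the minimization \eqref{defF} is taken from there. Both functions are smooth and homogeneous of degree one. They are increasing, because
\begin{equation}\label{dM}
\partial_jM=\frac1{x_j+M}\int_0^\infty\frac{(z-M)^2}{x_j+z}\,\pi_x(z)\,dz\Big/\int_0^\infty\pi_x(z)\,dz .
\end{equation}
So the numbers $e_j(x)=x_j\partial_jF(x)/F(x)$ are nonnegative and sum to one.

Let $\mathcal O$ and $\mathcal J$ be disjoint countable sets. Let $A$ be a linear map from finitely supported functions on $\mathcal O$ to functions on $\mathcal J$. Call a weight $f:\mathcal O\cup\mathcal J\to(0,\infty)$ \emph{admissible} if $\sum_{\mathcal J}f|AZ|^2\le\sum_{\mathcal O}f|Z|^2$ for all such $Z$.

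\begin{lemma}\label{interp}
If $x_1,\dots,x_4$ are admissible weights, then so is $F(x_1,\dots,x_4)$. Moreover, for positive numbers $x_j$ and $\lambda_j$,
\begin{equation}\label{tangent}
\frac1{F(x_1/\lambda_1,\dots,x_4/\lambda_4)}\le\frac1{F(x)}\sum_{j=1}^4\lambda_je_j(x).
\end{equation}
\end{lemma}

\begin{proof}
Admissibility is preserved by sums and positive multiples. It is also preserved by expectations and, by Fatou's lemma, by pointwise limits, provided these are finite and positive. Next, suppose that $f=\min_t\sum_jf_j(u_j+v_jt)^2>0$, with admissible $f_j$ and real constants $u_j,v_j$. Given $Z$, put $Y=tZ$ on $\mathcal O$, where $t$ is the pointwise minimizer. Then
\[
\sum_{\mathcal J}f|AZ|^2\le\sum_j\sum_{\mathcal J}f_j|u_jAZ+v_jAY|^2\le\sum_j\sum_{\mathcal O}f_j|u_jZ+v_jY|^2=\sum_{\mathcal O}f|Z|^2 ,
\]
so $f$ is admissible. This covers \eqref{defF}, and also the parallel sum $f_1f_2/(f_1+f_2)$ of \cite{ad}. It remains to treat $M$.

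Let $W$ be a real Brownian motion. At each point of $\mathcal O\cup\mathcal J$, and with the same $W$ at all points, solve
\[
dY_v=\Big(\sum_{j=1}^4\frac{x_j}{x_j+e^{Y_v}}-3\Big)dv+\sqrt2\,dW_v,\qquad Y_0=\log x_1 .
\]
For a time step $\delta$, set $z_0=x_1$ and
\[
z_{m+1}=\Big(z_m+\delta\sum_j\frac{x_jz_m}{x_j+z_m}\Big)\exp\big[-3\delta+\sqrt2\,(W_{(m+1)\delta}-W_{m\delta})\big].
\]
For each path of $W$, every $z_m$ is admissible by the rules above. Up to an error $O(\delta^2)$ per step, $\log z_m$ is the Euler scheme for $Y$. The scheme converges path by path, since the drift is bounded and Lipschitz and the noise is additive. Hence $e^{Y_v}$ is admissible, and so is $\mathbb E\,e^{Y_v}$.

The drift tends to $1$ at $-\infty$ and to $-3$ at $+\infty$, and it is the logarithmic derivative of $e^y\pi_x(e^y)$. By the ergodic theorem for one-dimensional diffusions \cite[Chapter 23]{kallenberg}, the law of $e^{Y_v}$ converges to the law with density proportional to $\pi_x$. It\^o's formula gives
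\[
\frac d{dv}\mathbb E\,e^{2Y_v}\le\mathbb E\Big[2e^{Y_v}\sum_jx_j-2e^{2Y_v}\Big]\le\Big(\sum_jx_j\Big)^2-\mathbb E\,e^{2Y_v},
\]
so the second moments stay bounded. Therefore $\mathbb E\,e^{Y_v}\to M(x)$, and $M$ is admissible.

For \eqref{tangent}, put $F^*(y)=1/F(1/y_1,\dots,1/y_4)$. Apply the first assertion to the four inequalities $|Z+Z'|^2/(y_j+y_j')\le|Z|^2/y_j+|Z'|^2/y_j'$, and take $Z=F^*(y)$, $Z'=F^*(y')$. This gives $F^*(y+y')\ge F^*(y)+F^*(y')$. Being homogeneous, $F^*$ is concave, and \eqref{tangent} says that it lies below its tangent plane.
\end{proof}

\begin{lemma}\label{scalar}
Let $p,q,r>0$, $h=h(r)$, $\ell=L(p,q)$ and $\kappa=(p+q)/(2\ell)\ge1$. At $x=(p,\,q,\,hr\ell,\,h(r+1)\ell)$ we have $F=hL((r+1)p,rq)\le h(r+1)\ell$, and
\[
e_1+e_2\le\frac{3(1+h)}\kappa,\qquad e_4\ge\frac1{324(1+h)^2\kappa}.
\]
\end{lemma}

\begin{proof}
By homogeneity take $\ell=1$, and write $x=(p,q,P,Q)$. With $y=\log(q/p)$ and $\varphi(y)=y/(e^y-1)$,
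\[
p=\varphi(y),\quad q=p+y,\quad P=\varphi(h),\quad Q=P+h .
\]
Note that $P\le1\le Q\le1+h$, that $\min(p,q)\le1\le\max(p,q)$, and that $|y|/2\le\kappa\le1+|y|/2$. By continuity we may assume $y\ne h$.

We first compute $F$. We have $\int_0^\infty dz/[(p+z)(q+z)]=1/L(p,q)$ and $L(p,q)=L(P,Q)=1$. So the affine function $(p+z)(q+z)-(P+z)(Q+z)$ has integral zero against $\pi_x$, and hence vanishes at $z=M$. The minimizer $t\in(0,1)$ in \eqref{defF} therefore satisfies
\begin{equation}\label{tt}
\frac t{1-t}=\frac{p+P+2M}{q+Q+2M}=\frac{P+M}{q+M}=\frac{p+M}{Q+M}.
\end{equation}
The minimum is $F=(1-t)(p+P+2M)-M$, and \eqref{tt} turns this into
\[
F=p+ty=P+th\le Q,\qquad t=\frac{P-p}{y-h}.
\]
Thus $F=(Qp-Pq)/(h-y)=hL((r+1)p,rq)$.

Differentiating \eqref{defF} gives
\begin{equation}\label{ee}
e_3\ge(1-t)^2\frac PF,\qquad e_4\ge t^2+(1-2t)^2\,\frac{Q\,\partial_4M}F .
\end{equation}
If $y>0$, then $t\le F/y\le(1+h)/y$, so $e_3\ge1-2t-th/F\ge1-3(1+h)/y$. If $y<0$, then $F=q+(1-t)|y|$ gives $1-t\le(1+h)/|y|$, so $e_4\ge1-2(1+h)/|y|$. Hence $e_1+e_2\le\min\{1,3(1+h)/|y|\}$. The first estimate follows from $\kappa\le1+|y|/2$.

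We turn to $e_4$. If $y\le0$, then $p+P\ge1$ and $q+Q\le2+h$, so $t\ge1/(3+h)$ by \eqref{tt}, and $e_4\ge t^2$ suffices. It also suffices if $t\ge1/4$. So suppose that $y>0$ and $t<1/4$. Then $p\le1\le q$, and the last ratio in \eqref{tt} gives $M\le Q/2$. Furthermore,
\[
\int_0^\infty\frac{(z-M)^2}{Q+z}\,\pi_x\,dz\ge\frac1{qQ^2}\min_{m\in\mathbb R}\int_0^\infty\frac{(z-m)^2}{(1+z)^5}\,dz=\frac1{18qQ^2},
\qquad
\int_0^\infty\pi_x\,dz\le\frac1{qQ\,L(p,P)} .
\]
By \eqref{dM}, $Q\,\partial_4M\ge L(p,P)/(27Q)$. The function $\log\varphi$ is decreasing and $1$-Lipschitz. This gives $t\le L(p,P)$. Together with $v/(1-e^{-v})\le1+v$ for $v>0$, it also gives $P\le L(p,P)[1+\max(y-h,0)]$. Therefore
\[
F=P+th\le L(p,P)[1+\max(y,h)]\le3(1+h)\kappa\,L(p,P).
\]
Substituting in \eqref{ee}, with $(1-2t)^2\ge1/4$ and $Q\le1+h$, completes the proof.
\end{proof}

\section{Mixtures of displaced thermal states}\label{secmix}

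The infimum over $\alpha$ makes $\Delta_s$ unsuitable for taking second variations, so we replace it by a larger functional. Fix $r>0$ and $s\in[1/2,1)$, and put
\[
\nu=\frac{1+h(r)}{1-s},\qquad\omega=\tau_R,\quad\text{where }h(R)=\frac{h(r)}\nu .
\]
Then $R\ge r$, and $R\ge1$ because $h(R)<1/2$. For a probability measure $\mu$ on $\mathbb C^n$, let $\omega_\mu=\int\tau_{R,\alpha}\,\mu(d\alpha)$. For any number of modes, define
\[
\Xi(\rho)=\inf_\mu\,[-\tr\rho\log\omega_\mu],\qquad
U(\rho)=-\tr\rho\log\omega-\Xi(\rho)=D(\rho\|\omega)-\inf_\mu D(\rho\|\omega_\mu)\ge0 .
\]
Finally, let $\Lambda=\mathcal E_{1/2,R}$.

\begin{lemma}\label{U}
We have $2U(\Lambda\rho)\le U(\rho)$, and $U(\mathcal E_{\lambda,r'}\rho)\le U(\rho)$ for $0<\lambda\le1$ and $0\le r'\le R$.
\end{lemma}

\begin{proof}
On $2n$ modes, a beam-splitter fixes $\omega\otimes\omega$ and permutes its displacements, so it leaves $U$ unchanged. Restricting to product measures shows that $U$ of a joint state is at least the sum of its values on the two marginals.

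Next, $U(\rho\otimes\xi)\le U(\rho)$ for $\xi=\omega$ and for $\xi=|0\rangle\langle0|$. The first case is monotonicity of relative entropy under the partial trace. For the second, let $\mu'$ be the first marginal of $\mu$. The vacuum probability of $\tau_{R,\beta}$ is largest at $\beta=0$, so $\langle0|\omega_\mu|0\rangle\le\langle0|\omega|0\rangle\,\omega_{\mu'}$. Operator concavity and monotonicity of the logarithm now give
\[
\tr(\rho\otimes|0\rangle\langle0|)\log\omega_\mu\le\tr\rho\log\omega_{\mu'}+\log\langle0|\omega|0\rangle ,
\]
as required.

It follows that when $\rho$ is mixed with $\omega$ or with the vacuum, the values of $U$ on the two outputs add up to at most $U(\rho)$. For balanced mixing with $\omega$ both outputs are $\Lambda\rho$, which gives the first claim. The second follows for $r'\in\{0,R\}$ since $U\ge0$. In general, use $\mathcal E_{\lambda,r'}=\mathcal E_{\lambda',0}\circ\mathcal E_{\lambda/\lambda',R}$ with $\lambda'=\lambda+(1-\lambda)r'/R$.
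\end{proof}

The functional that replaces $\Delta_s$ is
\begin{equation}\label{defG}
G(\rho)=D(\rho\|\tau_r)-V(\rho),\qquad V(\rho)=2\nu\,U(\Lambda\rho).
\end{equation}

\begin{lemma}\label{G}
(i) $G(\rho)\ge\Delta_s(\rho,r)$, and $G(\tau_r)=0$.

(ii) $G$ is invariant under displacements and upper semicontinuous on each set $\{E\le E_0\}$. Also $G(\rho)\le C\log[2+E(\rho)]$, with $C$ independent of $\rho$.

(iii) $V(\mathcal T_t^r\rho)\le V(\rho)$.

(iv) If $Y$ is Hermitian and traceless, and $\pm Y$ are bounded above by a multiple of $\rho$, then
\[
V(\rho+tY)+V(\rho-tY)-2V(\rho)\le2\nu t^2\|Y\|_{\rho,1/2}^2+o(t^2).
\]
\end{lemma}

\begin{proof}
Put $B_\mu=\int\tau_{r,\alpha}^{1/\nu}\,\mu(d\alpha)$. Then
\begin{align*}
G(\rho)&\stackrel a\ge D(\rho\|\tau_r)-\nu U(\rho)
\stackrel b=\inf_\mu\,[\tr\rho\log\rho-\nu\,\tr\rho\log B_\mu]\\
&\stackrel c\ge\inf_\mu\,[-\nu\log\tr\rho^{1-1/\nu}B_\mu]=\Delta_{1-1/\nu}(\rho,r)\ge\Delta_s(\rho,r).
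\end{align*}
Step $a$ is Lemma \ref{U}, and $b$ holds because $\omega$ is proportional to $\tau_r^{1/\nu}$. Step $c$ is Jensen's inequality for the probabilities $p_k|\langle k|\psi_l\rangle|^2$, where the $\psi_l$ are the eigenvectors of $B_\mu$. Since $G(\tau_r)=-V(\tau_r)\le0$, (i) follows.

As $2E(\Lambda\rho)=E(\rho)+nR$, the energy terms in \eqref{defG} cancel, and
\[
G(\rho)=2\nu\,\Xi(\Lambda\rho)-S(\rho)+\text{const}.
\]
This is invariant under displacements. Every $\tau_{R'}$ with $R'\ge R$ has the form $\omega_\mu$, so $\Xi(\xi)\le ng[R+E(\xi)/n]$. This gives the growth bound. Now let $\xi_m\to\xi$ with energies at most $E_0$, and put $H=-\log[(1-\delta)\omega_\mu+\delta\tau_{R'}]\ge0$. As quadratic forms, $H\le-\log\omega_\mu-\log(1-\delta)$ and $H\le h(R')\hat N+\text{const}$. Apply the triangle inequality to $H^{1/2}\xi^{1/2}+H^{1/2}(\xi_m^{1/2}-\xi^{1/2})$ in Hilbert--Schmidt norm. This yields
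\[
\limsup_m\Xi(\xi_m)^{1/2}\le[-\tr\xi\log\omega_\mu-\log(1-\delta)]^{1/2}+2[h(R')E_0]^{1/2}.
\]
Letting $R'\to\infty$ and $\delta\to0$, and optimizing $\mu$, proves (ii).

Part (iii) follows from Lemma \ref{U}, because $\Lambda\circ\mathcal T_t^r=\mathcal T_t^{(r+R)/2}\circ\Lambda$.

For (iv), note that $\inf_\mu D(\cdot\|\omega_\mu)$ is convex. So the left side is at most $2\nu$ times the second difference of $D(\Lambda\,\cdot\,\|\omega)$, and that second difference equals $\sum_\pm D(\Lambda(\rho\pm tY)\|\Lambda\rho)$. Since $R\ge1$, $\Lambda$ can be realized as a heterodyne measurement with outcome $\alpha$, followed by preparation of $\tau_{(R-1)/2,\,\alpha/\sqrt2}$. Let $\Pi$ be this measurement, and let $f$ be the ratio of the outcome densities of $Y$ and $\rho$, which is bounded. By data processing, the sum is at most $t^2\,\tr\rho\int f^2d\Pi+O(t^4)$. For $Z=\int f\,d\Pi$ we have $\tr ZY=\tr\rho\int f^2d\Pi$ and $Z^2\le\int f^2d\Pi$. Hence \eqref{norm} gives $\tr\rho\int f^2d\Pi\le\|Y\|_{\rho,1/2}^2$, which is the bound of \cite{bc}.
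\end{proof}

\section{The inputs have finite energy and $\rho_B$ is a thermal state}

Recall that $\rho_B=\tau_{r_0}$ and that $r_1,\dots,r_K>0$ are arbitrary. From here on, sums over $i$ run from $1$ to $K$. Write $h_i=h(r_i)$, $h_C=h(r_C)$ and
\[
w_i=\frac{\eta_i}{h_i},\qquad\sigma=\frac{\eta_0(r_0+1)}{r_C+1}<1,\qquad\epsilon_i=\frac{\sigma(1-s)}{1200(1+h_i)^3}.
\]
Let $\nu_i,V_i,G_i$ be the objects of Section \ref{secmix} for $r=r_i$.

\begin{lemma}\label{linear}
If $\eta_0>0$ and $r_0>0$, then all inputs of finite energy satisfy
\begin{equation}\label{lin}
\frac{S(\rho_C)-ng(r_C)}{h_C}\ge\sum_iw_i\big[S(\rho_i)-ng(r_i)+\epsilon_i\Delta_s(\rho_i,r_i)\big].
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta\ge0$, define
\[
\mathcal F_\zeta(\rho_1,\dots,\rho_K)=\frac{S(\rho_C)-ng(r_C)}{h_C}-\sum_iw_i\big[S(\rho_i)-ng(r_i)+\epsilon_iG_i(\rho_i)\big]+\zeta\sum_iE(\rho_i).
\]
By Lemma \ref{G}(i), it is enough to show that $\mathcal F_0\ge0$. Fix $\zeta>0$. By Lemma \ref{G}(ii), $\mathcal F_\zeta$ tends to infinity with the energy and is lower semicontinuous on sets of bounded energy. So it has a minimizer, which we denote by $(\rho_1,\dots,\rho_K)$. Displacements change only the last term, and therefore $\tr a\rho_i=0$ for every mode and every $i$.

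\emph{First variation.} For inputs with zero means, $E(\rho_C)-nr_C=\sum_i\eta_i[E(\rho_i)-nr_i]$. Then \eqref{relent} gives
\[
\mathcal F_\zeta=\sum_i\big[(1-\epsilon_i)w_iD(\rho_i\|\tau_{r_i})+\epsilon_iw_iV_i(\rho_i)+\zeta E(\rho_i)\big]-\frac{D(\rho_C\|\tau_{r_C})}{h_C}.
\]
Applying $\mathcal T_t^{r_i}$ to each input keeps the means zero and cannot decrease $\mathcal F_\zeta$. By Lemmas \ref{flow} and \ref{G}(iii),
\begin{equation}\label{first}
\sum_i(1-\epsilon_i)w_iI_{r_i}(\rho_i)+\zeta\sum_i[E(\rho_i)-nr_i]\le\frac{I_{r_C}(\rho_C)}{h_C}<\infty .
\end{equation}
Put $d_i=d_{r_i}(\rho_i)$ and $d_C=d_{r_C}(\rho_C)$. By \eqref{fisher} and \eqref{first}, their $(k,l)$ entries vanish unless $p_kp_l>0$. We restrict all matrix indices accordingly. We write $L=L(p_k,p_l)$ and $\kappa=(p_k+p_l)/(2L)$, with the eigenvalues of the state to which the matrix belongs.

\emph{Second variation.} Let $X$ be a Hermitian matrix with finitely many nonzero entries in the eigenbasis of $\rho_i$, and put $Y=X-(\tr X)\rho_i$. Outside a finite block, $Y$ is a multiple of $\rho_i$. So the finite-dimensional expansion of relative entropy gives
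\[
2S(\rho_i)-S(\rho_i+tY)-S(\rho_i-tY)=\sum_\pm D(\rho_i\pm tY\|\rho_i)=t^2\sum_{k,l}\frac{|Y_{kl}|^2}L+o(t^2).
\]
For the output we have
\[
\liminf_{t\to0}\ t^{-2}\sum_\pm D(\rho_C\pm t\Phi_i(Y)\|\rho_C)\ge\sum_{k,l}\frac{|\Phi_i(Y)_{kl}|^2}L .
\]
To see this, apply the channel that keeps a finite block of eigenvectors and replaces the rest by its trace, and then enlarge the block. Minimality and Lemma \ref{G}(iv) now yield
\begin{equation}\label{second}
\frac1{h_C}\sum_{k,l}\frac{|\Phi_i(Y)_{kl}|^2}L\le w_i\sum_{k,l}\frac{\gamma_i|Y_{kl}|^2}L\le w_i\sum_{k,l}\frac{\gamma_i|X_{kl}|^2}L,\qquad\gamma_i=1-\epsilon_i+\frac{2\epsilon_i\nu_i}\kappa .
\end{equation}
The second inequality holds because on the diagonal $\gamma_i$ is constant and $L=p_k$. The weights are symmetric in $k,l$, so \eqref{second} extends to non-Hermitian $X$ by taking real and imaginary parts.

\emph{Four admissible weights.} Let $Z$ have finitely many nonzero entries in the eigenbasis of $\rho_C$, and put $Z_i=\Phi_i^\dagger(Z)-\tr\rho_CZ$. Since $\tr Z_i^\dagger X=\tr Z^\dagger\Phi_i(Y)$, the dual form of \eqref{second} is
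\begin{equation}\label{dual}
h_i\sum_{k,l}\frac L{\gamma_i}|(Z_i)_{kl}|^2\le\eta_ih_C\sum_{k,l}L|Z_{kl}|^2 .
\end{equation}
Regard $Z$ as an operator on all the input ports, with the inner product $\langle A,B\rangle=\tr(\rho_0\otimes\dots\otimes\rho_K)A^\dagger B$. The $Z_i$ are mutually orthogonal, and $\langle Z_i,Z\rangle=\langle Z_i,Z_i\rangle$. Bessel's inequality, applied to $Z$ and to $Z^\dagger$, gives
\begin{equation}\label{bessel}
\sum_i\tr\rho_iZ_i^\dagger Z_i\le\tr\rho_CZ^\dagger Z,\qquad\sum_i\tr\rho_iZ_iZ_i^\dagger\le\tr\rho_CZZ^\dagger .
\end{equation}
Note that $\sum_i\eta_ir_i\le r_C$ and $\sum_i\eta_i(r_i+1)=(1-\sigma)(r_C+1)$. By \eqref{dual} and \eqref{bessel}, the following four weights are admissible for the map $Z\mapsto(Z_i)_i$:
\begin{align*}
&\big(p_l,\ p_k,\ h_Cr_CL,\ h_C(r_C+1)L\big)&&\text{on the entries of }Z,\\
&\Big(p_l,\ p_k,\ \frac{h_ir_iL}{\gamma_i},\ \frac{h_i(r_i+1)L}{(1-\sigma)\gamma_i}\Big)&&\text{on the entries of }Z_i .
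\end{align*}

\emph{Interpolation.} Let $F_C$ and $\tilde F_i$ be the values of $F$ at these quadruples. Lemma \ref{interp} gives $\sum_{i,k,l}\tilde F_i|(Z_i)_{kl}|^2\le\sum_{k,l}F_C|Z_{kl}|^2$. As $\tr d_i=0$, \eqref{defect} gives $\tr Z^\dagger d_C=\sum_i\sqrt{\eta_i}\,\tr Z_i^\dagger d_i$. Apply the Cauchy--Schwarz inequality, take the supremum over $Z$, and sum over the modes. By Lemma \ref{scalar} and \eqref{fisher}, the result is
\begin{equation}\label{stam0}
\frac{I_{r_C}(\rho_C)}{h_C}=\sum_{\rm modes}\sum_{k,l}\frac{|(d_C)_{kl}|^2}{F_C}\le\sum_i\eta_i\sum_{\rm modes}\sum_{k,l}\frac{|(d_i)_{kl}|^2}{\tilde F_i}.
\end{equation}
Let $F_i=h_iL((r_i+1)p_l,r_ip_k)$ and $e_1,\dots,e_4$ be as in Lemma \ref{scalar} with $r=r_i$. Then
\begin{align*}
\frac{F_i}{\tilde F_i}&\stackrel a\le e_1+e_2+\gamma_ie_3+(1-\sigma)\gamma_ie_4
\le1-\epsilon_i+\epsilon_i(e_1+e_2)+\frac{2\epsilon_i\nu_i}\kappa-(1-\epsilon_i)\sigma e_4\\
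&\stackrel b\le1-\epsilon_i-\frac\sigma{(1+h_i)^2\kappa}\Big[\frac{1-\epsilon_i}{324}-\frac{3(1-s)+2}{1200}\Big],
\end{align*}
where $a$ is \eqref{tangent}, and $b$ uses Lemma \ref{scalar} and the values of $\epsilon_i$ and $\nu_i$. The last bracket is at least $1/325-7/2400>0$. Also $F_i\kappa\le h_i(r_i+1)(p_k+p_l)/2$. Hence \eqref{stam0} gives constants $c_i>0$, independent of $\zeta$, such that
\[
\frac{I_{r_C}(\rho_C)}{h_C}\le\sum_i(1-\epsilon_i)w_iI_{r_i}(\rho_i)-\sum_ic_i\sum_{\rm modes}\|d_i\|^2_{\rho_i,1/2}.
\]
Combining this with \eqref{first}, we arrive at
\[
\sum_ic_i\sum_{\rm modes}\|d_i\|^2_{\rho_i,1/2}+\zeta\sum_iE(\rho_i)\le\zeta n\sum_ir_i .
\]

\emph{Removing the penalty.} As $\zeta\to0$, the energies of the minimizers stay bounded, so the minimizers converge along a subsequence. By \eqref{norm}, $|\tr Z^\dagger d_i|\le\|Z\|\,\|d_i\|_{\rho_i,1/2}$ for bounded $Z$. Thus every matrix element of $d_i$ in the number basis tends to zero, and the limit is $(\tau_{r_1},\dots,\tau_{r_K})$. At that point $\mathcal F_0=0$. Lower semicontinuity gives $\liminf\min\mathcal F_\zeta\ge0$ along the subsequence. For any fixed inputs, $\mathcal F_0=\lim\mathcal F_\zeta$ is therefore nonnegative.
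\end{proof}

\section{The inputs have finite entropy and $\rho_B$ is thermal or the vacuum state}\label{secgen}

The coefficients $\epsilon_i$ do not vanish as $r_0\to0$ when $\eta_0>0$, which allows us to reach the vacuum with a nonzero remainder.

\begin{lemma}\label{general}
Inequality \eqref{lin} holds for $\eta_0\ge0$, $r_0\ge0$ and all inputs of finite entropy.
\end{lemma}

\begin{proof}
For fixed inputs of finite energy, $\rho_C$ depends continuously on $r_0$ and the $\eta_i$, with locally bounded energy. So Lemma \ref{linear} extends to $r_0=0$ and to $\eta_0=0$.

For general inputs we may assume $S(\rho_C)<\infty$. Let $B=e^{-\delta\hat N}$. Replace the state at every port, including port $0$, by the normalization of $B\rho_iB$. The new states have finite energy, and the one at port $0$ is thermal with a parameter that tends to $r_0$ as $\delta\downarrow0$.

Let $\Omega$ be the original joint state of $C$ and the discarded outputs $C'$. The beam-splitter conserves total photon number, so the new output is the normalization of
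\[
B_C\,\mathrm{Tr}_{C'}[B_{C'}\Omega B_{C'}]\,B_C,\qquad\text{where }\ \mathrm{Tr}_{C'}[B_{C'}\Omega B_{C'}]\le\rho_C .
\]
This operator tends to $\rho_C$ in trace norm, and its $k$th largest eigenvalue is at most that of $\rho_C$. Since $-p\log p$ increases on $[0,1/e]$, dominated convergence shows that the output entropies tend to $S(\rho_C)$. The same argument applies to each input. Finally, $\Delta_s(\cdot,r)$ is continuous in trace norm, by H\"older's inequality and the bound $\|\rho^s-\xi^s\|_{1/s}\le\|\rho-\xi\|_1^s$ of \cite{ando}. Letting $\delta\downarrow0$ in \eqref{lin} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first inequality in \eqref{maineq} is concavity of $g$. The second is Lemma \ref{general} with $r_i=N_i$ for $0\le i\le K$. If $N_i=0$ for some $i\ge1$, drop the corresponding remainder and let $r_i\downarrow0$.

Suppose that $\eta_0,N_1,\dots,N_K>0$ and $N(\rho_C)=\bar N$. Then $\Delta_{1/2}(\rho_i,N_i)=0$ for each $i\ge1$. The infimum defining $\Delta_{1/2}$ is attained, since $\tr\rho^{1/2}\tau_{r,\alpha}^{1/2}$ is positive, continuous in $\alpha$, and tends to zero at infinity. So $\rho_i$ is a displacement of $\tau_{N_i}$. Conversely, such inputs produce a displacement of $\tau_{\bar N}$.
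\end{proof}

\section{Discussion}

The form of the remainder cannot be improved in two respects, even in the vacuum case \eqref{vac}. Fix $0<\eta<1$.

First, the coefficient must be $O(1-s)$. As in the classical examples of \cite{cfp,els}, consider a mixture of two distant optimizers, $\rho_A=(\tau_{r,\alpha}+\tau_{r,-\alpha})/2$ with $n=1$ and $|\alpha|\to\infty$. We have $g(r)\le S(\rho_A)\le g(r)+\log2$ and $S(\rho_C)\le g(\eta r)+\log2$. So $N$ stays in a compact subset of $(0,\infty)$ and the deficit is bounded. Given any $\beta$, take the disc of radius $|\alpha|/2$ around whichever of $\pm\alpha$ is farther from $\beta$. Its heterodyne probability tends to $1/2$ under $\rho_A$ and to $0$ under $\tau_{N,\beta}$, uniformly in $\beta$. By data processing,
\[
\liminf_{|\alpha|\to\infty}\Delta_s(\rho_A,N)\ge\frac{s\log2}{1-s}.
\]
In particular, no such inequality holds with the relative entropy in place of the R\'enyi divergence.

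Second, $\Delta_s$ cannot be replaced by another positive power of itself with a coefficient independent of $n$. Powers above one fail on tensor powers of a state, where $n[N(\rho_C)-\eta N]$ and $\Delta_s$ both grow linearly in $n$. For powers below one, take $n=1$ and $\rho_A=\tau_r+t(|0\rangle\langle2|+|2\rangle\langle0|)$ with $t$ small. The input and output entropies are smooth even functions of $t$, so the deficit is $O(t^2)$. Every displaced thermal state $\xi$ satisfies $\sqrt2\,\xi_{00}\xi_{02}=\xi_{01}^2$ in the number basis. Hence $\rho_A$ is at trace distance at least a constant times $|t|$ from all of them, and $\Delta_s\ge\Delta_{1/2}\ge ct^2$.

We do not claim that the number $1200$ or the power of $1+h(N_i)$ is optimal, and the theorem gives no remainder for a pure input. Nor does it give one for two arbitrary inputs with no vacuum or thermal port. When $\eta_0=0$, equally squeezed thermal states also attain equality, so a remainder in that case would have to measure the distance to this larger family.

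\end{document}
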